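\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2.8cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathscr F}
\newcommand{\I}{\mathcal I}
\newcommand{\one}{\mathbf 1}
\newcommand{\al}{\alpha}
\newcommand{\be}{\beta}
\newcommand{\la}{\lambda}
\newcommand{\si}{\sigma}
\newcommand{\ep}{\varepsilon}
\newcommand{\De}{\Delta}
\newcommand{\tols}{\stackrel{\mathcal L-(s)}{\longrightarrow}}
\newcommand{\pn}{\stackrel{\P}{\longrightarrow}}

\begin{document}
\title{Optimal jump regression over a finite time horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}
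\maketitle

\begin{abstract}
Consider the jump regression $\De Y_t=(\be+\eta_t)\De Z_t$ with i.i.d.\ errors, observed through $n$ increments on a fixed interval. Vetter and Yu (2026) prove a central limit theorem for an estimator of $\be$, at rates slower than $n^{\al/4}$, when $Z$ is an $\al$-stable subordinator. We determine the optimal rate for regressors with stable-like jumps of either sign and any index $\al\in(0,2)$. It is $n^{\al/4}$ if $Z$ has no Brownian part and $(n/\log n)^{\al/4}$ if it has one. Both rates are attained with a stable central limit theorem. For pure jump regressors with $\al<1$ we also find the exact local asymptotic minimax constant and an estimator which attains it. This constant is strictly smaller than the variance of weighted least squares.
\end{abstract}

\textit{Keywords and Phrases:} Efficiency, errors in variables, jump regression, minimax rate, stable convergence

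\textit{AMS Subject Classification:} 62M09, 62G20, 60F05

\section{Introduction}

High-frequency regression of a process $Y$ on a process $Z$ began with continuous semimartingales, as in Barndorff-Nielsen and Shephard (2004). Todorov and Bollerslev (2010) and Li et al.\ (2017) gave the jumps a coefficient of their own. In these papers common jumps are exactly proportional. Vetter and Yu (2026) relax this to
\begin{equation}\label{model}
\De Y_t=(\be+\eta_t)\De Z_t
\end{equation}
with bounded, centred, i.i.d.\ errors. On a fixed time interval $\be$ must then be learned from an increasing number of small jumps.

Their main result for a finite horizon, Theorem 3.4, assumes that $Z$ is a driftless $\al$-stable subordinator. The estimator averages the ratios of the increments of $Y$ and $Z$ over the intervals where the latter exceed $n^{-\varpi}$. For $\frac12<\varpi<\frac1{2-\al}$ it is asymptotically mixed normal with rate $n^{(1-(2-\al)\varpi)/2}$. For $\varpi=\frac12$ its error has the smaller order $O_\P(n^{-\al/4})$, but the limit law for $\varpi\le\frac12$ is left open. No lower bound is given, and $Z$ cannot have a Brownian part.

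We improve this theorem in three ways. First, we find the missing limit law, for two-sided L\'evy regressors of any index $\al\in(0,2)$, and show that no estimator is faster than $n^{\al/4}$. Second, for $\al<1$ we identify the smallest possible asymptotic variance and attain it without knowing $\al$, the volatility or the error law. Third, we allow a Brownian part in $Z$, correlated with that of $Y$. Small jumps of the regressor are then measured with error. We remove the resulting bias with the help of the preceding increment, and prove that the optimal rate becomes $(n/\log n)^{\al/4}$ for every $\al\in(0,2)$.

Several ingredients come from other problems. A discretised version of (\ref{model}) is a random coefficient regression, for which Hildreth and Houck (1968) use weighted least squares and Beran and Hall (1992) use higher moments. Hermite polynomials are a standard way to remove Gaussian noise from moments; see Wu and Yang (2020). Optimal weighting of conditional moment restrictions, and approaching a bound through more and more of them, go back to Chamberlain (1987). Our bias correction is in the spirit of the corrected scores of Nakamura (1990). The rate $(n/\log n)^{\al/4}$ is known for the scale of a stable process observed together with a Brownian motion; see A\"it-Sahalia and Jacod (2012), Mies (2020) and Bayraktar and Cl\'ement (2025). Those papers treat a univariate process.

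Section \ref{sec:set} describes the model, Section \ref{sec:res} contains the results, and Section \ref{sec:proof} their proofs.

\section{Setting}\label{sec:set}

Let $(\Omega,\F,(\F_t),\P)$ satisfy the usual conditions. It carries a standard bivariate $(\F_t)$-Brownian motion $(W,W')$ and an $(\F_t)$-Poisson random measure $\mu$ with intensity $dt\,F(dx)\,G(db)$. Set
\[
(L_t,L_t')=\int_0^t\!\int(x,bx)\,\mu(ds,dx,db),
\]
where the jumps with $|x|\le1$ are compensated if the index $\al$ below is at least one. We observe
\begin{align*}
Y_t&=Y_0+\int_0^ta_s\,ds+\int_0^t\si_s\,dW_s+\int_0^t\gamma_s\,dW'_s+\int_0^t\la_s\,dL'_s,\\
Z_t&=Z_0+\int_0^ta'_s\,ds+\int_0^t\si'_s\,dW'_s+\int_0^t\la_s\,dL_s
\end{align*}
at the times $t_i=i/n$, $0\le i\le n$, and write $\De_i^nX=X_{t_i}-X_{t_{i-1}}$. Then (\ref{model}) holds, and $G$ is the law of $\be+\eta_t$. The following is assumed throughout.

\begin{condition}\label{cond}
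\begin{itemize}
\item[(i)] $\bar F(x):=F(\{y:|y|>x\})=x^{-\al}+O(x^{-\al'})$ as $x\downarrow0$, where $0<\al'<\al<2$.
\item[(ii)] $G$ is a probability measure with compact support, mean $\be$ and variance $\si_\eta^2>0$.
\item[(iii)] $a,a'$ are progressively measurable and locally bounded. The processes $\si,\si',\gamma,\la$ are adapted and continuous, and $\la>0$.
\end{itemize}
\end{condition}

We distinguish the \emph{pure jump case} (P), where $\si'=\gamma=0$, from the \emph{diffusive case} (D), where $\si'>0$. The coefficients are called \emph{$\delta$-regular} if $\si,\si',\gamma,\la$ have H\"older continuous paths of order $\delta$.

\begin{remark}
The finite horizon model of Vetter and Yu (2026) is case (P) with a one-sided stable $F$, constant $\la$ and $a'=0$; their moment condition makes $\si$ continuous. Condition \ref{cond} needs neither symmetry nor a density of $F$, and it covers tempered stable jumps. Continuous It\^o semimartingales with locally bounded coefficients are $\delta$-regular for every $\delta<\frac12$, which suffices for all results below.
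\end{remark}

\section{Main results}\label{sec:res}

Below, $U$ is a standard normal variable independent of $\F$. An estimator is set to zero whenever its formula is undefined. We put
\[
N_n=n^{\al/2},\qquad \ell_n=\sqrt{(2-\al)\log n},\qquad N_n'=N_n\ell_n^{-\al}.
\]

\subsection{The threshold estimator}

The estimator of Vetter and Yu (2026) is
\[
\hat\be_n=\frac1{P_n}\sum_{i=1}^n\frac{\De_i^nY}{\De_i^nZ}\one_{\{|\De_i^nZ|>K_n\}},\qquad P_n=\sum_{i=1}^n\one_{\{|\De_i^nZ|>K_n\}}.
\]

\begin{theorem}\label{thm1}
Assume (P) with constant $a'$ and $\la$, and let $\al\in(0,2)$. Let $K_n\to0$ and $\kappa_n:=(\sqrt nK_n)^{-1}\to\kappa\in[0,\infty)$. Then $P_n/(\la/K_n)^\al\pn1$ and
\[
\sqrt{P_n}\,(\hat\be_n-\be)\tols\Big(\si_\eta^2+\frac{\al\kappa^2}{\al+2}\int_0^1\si_s^2\,ds\Big)^{1/2}U.
\]
\end{theorem}

With $K_n=n^{-\varpi}$ this covers all $0<\varpi\le\frac12$, the range left open in their Remark 3.5(ii). At $\varpi=\frac12$ the rate is $n^{\al/4}$.

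\subsection{Efficient estimation in the pure jump case}

Let $H_k$ be the monic Hermite polynomials and $H=(H_1,\dots,H_q)^\top$. Let $B\sim G$ and $\xi\sim\mathcal N(0,1)$ be independent, and set $X_z=zB+\xi$. With $m=(\E B,\dots,\E B^q)^\top$ and $D(z)=\operatorname{diag}(z,\dots,z^q)$ we have
\begin{equation}\label{lin}
\E H(X_z)=D(z)m.
\end{equation}
This is a linear model whose first parameter is $\be$. Let $\Sigma_G(z)$ be the covariance matrix of $H(X_z)$, which is positive definite. Define $M_q=D\Sigma_G^{-1}D$, the measure $\nu(dz)=\al z^{-1-\al}dz$ on $(0,\infty)$, and for $R>1$
\[
V_{q,R}=\Big[\Big(\int_{1/R}^RM_q\,d\nu\Big)^{-1}\Big]_{11},\qquad V_q=\inf_RV_{q,R},\qquad V_\infty=\inf_qV_q .
\]
Let $\mathcal H$ be the set of bounded $h$ with $\E h(B)=0$ and $\E[Bh(B)]=1$, and put
\[
\I(h)=\int_0^\infty\E\big[\E[h(B)\mid X_z]^2\big]\,\nu(dz).
\]

\begin{lemma}\label{lemV}
$V_{q,R}$ is non-increasing in $q$ and in $R$, and
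\[
0<\sup_{h\in\mathcal H}\frac1{\I(h)}=V_\infty<V_1=\si_\eta^{2-\al}\,\frac{\sin(\pi\al/2)}{\pi\al/2}.
\]
\end{lemma}

Fix a non-decreasing $C^2$ function $\phi$ with $\phi=0$ on $(-\infty,0]$ and $\phi=1$ on $[1,\infty)$. Let $k_n=\lfloor\sqrt n\rfloor$ and $i_n=\lceil n/\log n\rceil$. For $i>i_n$ we estimate the spot volatility by a variant of the truncation of Mancini (2009), and we estimate $G$ from the first $i_n$ increments:
\[
\hat\si_i^2=\frac1{k_n}\sum_{l=i-k_n}^{i-1}\big(n(\De_l^nY)^2\wedge\log^2n\big),\qquad
\tilde G=\frac{\sum_{i\le i_n}\omega_i\,\delta_{\De_i^nY/\De_i^nZ}}{\sum_{i\le i_n}\omega_i},
\]
where $\omega_i=\phi(n^{1/4}|\De_i^nZ|-1)$. With $R_n=\log n$ let
\[
\chi_n(z)=\phi(2R_n|z|-1)\,\phi(2-|z|/R_n),\qquad A_\Gamma=\chi_nD\Sigma_\Gamma^{-1}
\]
for a compactly supported law $\Gamma$. Writing $(\hat y_i,\hat z_i)=\sqrt n(\De_i^nY,\De_i^nZ)/\hat\si_i$, we apply generalised least squares to (\ref{lin}) in dimension $q_n$:
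\[
\hat J_n=\sum_{i>i_n}A_{\tilde G}(\hat z_i)D(\hat z_i),\qquad
\be_n^*=\Big[\hat J_n^{-1}\sum_{i>i_n}A_{\tilde G}(\hat z_i)H(\hat y_i)\Big]_1 .
\]

\begin{theorem}\label{thm2}
Assume (P), $\al<1$, $\si>0$ and $\delta$-regularity for some $\delta>\al/2$. Let $q_n=O(\log\log n)$ and $q_n\to q\in\{1,2,\dots,\infty\}$. With $\Lambda=\int_0^1(\la_s/\si_s)^\al ds$,
\[
n^{\al/4}(\be_n^*-\be)\tols\sqrt{V_q/\Lambda}\;U,\qquad \frac{\be^*_n-\be}{[\hat J_n^{-1}]_{11}^{1/2}}\tols U .
\]
\end{theorem}

\begin{remark}
The choice $q=1$ is weighted least squares, and by Lemma \ref{lemV} it is never optimal for bounded errors. It already improves on every threshold in Theorem \ref{thm1}. Indeed, minimising over $\kappa$ gives $n^{\al/4}(\hat\be_n-\be)$ the asymptotic variance
\[
c_\al\,\si_\eta^{2-\al}\la^{-\al}\Big(\int_0^1\si_s^2ds\Big)^{\al/2},\qquad c_\al=\frac2{2-\al}\Big(\frac{2-\al}{2+\al}\Big)^{\al/2}.
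\]
For $\al<1$ we have $c_\al>1$, so this exceeds $V_1/\Lambda$ by Jensen's inequality. For $\al=0.7$ and constant $\si$ the ratio is about $1.47$.
\end{remark}

\subsection{The diffusive case}

Define $\hat\si_i'$ like $\hat\si_i$, with $Z$ in place of $Y$. Let $(\bar y_i,\bar z_i)=\sqrt n(\De_i^nY,\De_i^nZ)$ and
\begin{gather*}
\tilde P_n=1+\#\{i\le i_n:|\bar z_i|>\log n\},\qquad\hat\ell_n=1+\sqrt{2\log(n/\tilde P_n)},\\
g_i(z)=\frac{\phi(|z|-\hat\si'_{i-1}\hat\ell_n)}z\quad(i\ge i_n+2),\qquad g_0(z)=z\,\phi(2-|z|/\log n).
\end{gather*}
The estimator is
\[
\check\be_n=\frac1{\check P_n}\sum_{i=i_n+2}^n\Big(g_0'(\bar z_{i-1})\,g_i(\bar z_i)\,\bar y_i-g_i'(\bar z_i)\,g_0(\bar z_{i-1})\,\bar y_{i-1}\Big),
\]
where $\check P_n$ is the same sum with $\bar z$ in place of $\bar y$. The first term is essentially a thresholded ratio. The second cancels the bias caused by $W'$.

\begin{theorem}\label{thm3}
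Assume (D), $\al\in(0,2)$ and $\delta$-regularity for some $\delta>\al/4$. With $\Lambda'=\int_0^1(\la_s/\si'_s)^\al ds$,
\[
\Big(\frac n{(2-\al)\log n}\Big)^{\al/4}(\check\be_n-\be)\tols\frac{\si_\eta}{\sqrt{\Lambda'}}\,U .
\]
Moreover $|\check P_n|^{1/2}(\check\be_n-\be)/\tilde\si_\eta\tols U$, where $\tilde\si_\eta^2$ is the variance of $\tilde G$.
\end{theorem}

\subsection{Lower bounds}

Here $F$, the initial values and the coefficients are deterministic and may be known, and $\si>0$. For $h\in\mathcal H$ and small $|\theta|$, let $\P_{\theta,h}$ be the law of the data when $G$ is replaced by $G_\theta=(1+\theta h)G$. The mean of $G_\theta$ is $\be+\theta$.

\begin{theorem}\label{thm4}
Let $\tilde\be_n$ be any sequence of estimators.
\begin{itemize}
\item[(i)] Assume (P) and $\al<1$. Let $\mathcal L\ge0$ be bounded, continuous, even, and non-decreasing on $[0,\infty)$. Then
\[
\sup_{h\in\mathcal H}\sup_{A>0}\liminf_{n\to\infty}\sup_{|\theta|\le An^{-\al/4}}\E_{\theta,h}\mathcal L\big(n^{\al/4}(\tilde\be_n-\be-\theta)\big)\ge\E\mathcal L\big(\sqrt{V_\infty/\Lambda}\,U\big).
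\]
Under the assumptions of Theorem \ref{thm2} with $q=\infty$, equality holds for $\be_n^*$.
\item[(ii)] Let $\al\in(0,2)$ and let the coefficients be constant. In case (P) let $N=N_n$ and let $G$ be uniform on an interval. In case (D) let $N=N_n'$, with $G$ arbitrary. For all $h\in\mathcal H$ and $A>0$,
\[
\liminf_{n\to\infty}\max_{\theta\in\{0,\,2A/\sqrt N\}}\P_{\theta,h}\big(\sqrt N\,|\tilde\be_n-\be-\theta|\ge A\big)>0 .
\]
\end{itemize}
\end{theorem}

\begin{remark}
The rates $n^{\al/4}$ and $(n/\log n)^{\al/4}$ are thus optimal for all $\al\in(0,2)$. Optimality of the constant is claimed only in case (P) with $\al<1$. The logarithmic tuning sequences were chosen for the proofs, and their finite sample performance is not studied here.
\end{remark}

\section{Proofs}\label{sec:proof}

The constants $C,c>0$ may change from line to line, and $n$ is large. We write $n^{o(1)}$ for a deterministic factor which grows more slowly than every power of $n$, and ``w.h.p.'' for ``with probability tending to one''. Also $\E_i=\E[\,\cdot\mid\F_{t_i}]$, $I_i=(t_{i-1},t_i]$ and $p_n=N_n/n$, and $\varphi$ is the standard normal density.

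For the central limit theorems we localise. So $F$ has bounded support, the coefficients are bounded, and those assumed positive are bounded away from zero. Under $\delta$-regularity we may take $\delta<\frac12$ and deterministic H\"older constants. Indeed, once $\delta$ is lowered slightly, the H\"older seminorm over $[0,t]$ is adapted and continuous in $t$, so it can be stopped.

\subsection{Auxiliary results}

Let $(\xi_i,\xi_i',v_i,v_i')=\sqrt n\,\De_i^n(W,W',L,L')$. Among the jumps of $\sqrt nL$ in $I_i$, let $u_i$ be the first one of largest modulus, and let $b_i$ be its mark. Then $u_i,b_i,\xi_i,\xi_i'$ and $\F_{t_{i-1}}$ are independent, and $b_i\sim G$. Given $L$ the marks are i.i.d., so
\begin{equation}\label{cent}
\E[v_i'-\be v_i\mid L]=0 .
\end{equation}

Take a level $\tau=o(\sqrt n)$ which is bounded away from zero; $\tau=1$ unless stated otherwise. A jump of $\sqrt nL$ is \emph{big} if its modulus exceeds $\tau$. Let $Q_i$ be the number of big jumps in $I_i$, and $\rho_i$ the sum of their moduli with the largest left out. Let $(w_i,w_i')$ be $(v_i,v_i')$ with the big jumps removed. This pair is independent of the big jumps and their marks. Finally put $\pi_n=p_n\tau^{-\al}$ and $r_i=|v_i-u_i|+|v_i'-b_iu_i|$. The index $i$ is dropped where it is irrelevant.

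\begin{lemma}\label{lemA}
\begin{itemize}
\item[(i)] $\P(|u|>x)\le Cp_nx^{-\al}$ for $x>0$. Uniformly in $0<x\le\sqrt n$,
\[
\P(|u|>x)=p_nx^{-\al}\big(1+O((x/\sqrt n)^c+p_nx^{-\al})\big).
\]
\item[(ii)] $|\E w|+|\E w'|\le C\tau\pi_n\log n$, and $\E|w|^k+\E|w'|^k\le C\tau^k\pi_n$ for $k=2,4$. If $\tau=1$ and $A>0$, then $\E e^{tw}\vee\E e^{tw'}\le2$ for $|t|\le A\sqrt{\log n}$ and large $n$.
\item[(iii)] $\E Q\le C\pi_n$ and $\E[(1+\rho^2/\tau^2)\one_{\{Q\ge2\}}]\le\pi_n(\tau/\sqrt n)^c$.
\item[(iv)] If $\al<1$, then $\sum_ir_i^2=O_\P(n^{-c})$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) follows from $\P(|u|>x)=1-\exp(-\bar F(x/\sqrt n)/n)$.

(ii) Put $\ep=\tau/\sqrt n$. The means are bounded by $Cn^{-1/2}\int|x|F(dx)$, with the integral over $\{|x|\le\ep\}$ if $\al<1$ and over $\{\ep<|x|\le1\}$ otherwise. The cumulants of order $k=2,4$ are at most $C\tau^{k-2}\int_{|x|\le\ep}x^2F(dx)\le C\tau^k\pi_n$. This gives the moment bounds. For $\tau=1$ the L\'evy--Khintchine formula bounds both log-moment generating functions by $Cp_n(|t|\log n+t^2e^{C|t|})$, which tends to zero on the given range.

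(iii) $Q$ is Poisson with mean $\bar F(\ep)/n\le C\pi_n$. Given $Q$, the moduli $d_j$ of the big jumps divided by $\tau$ are i.i.d., with $d_j\le C/\ep$ and $\P(d_j>x)\le Cx^{-\al}$. Hence $\E[d_1^2\wedge d_2^2]\le C\ep^{-2(1-\al)_+}\log(1/\ep)$. Now use $\rho^2/\tau^2\le Q\sum_{j\ne l}d_j^2\wedge d_l^2$, $\E[Q^3\one_{\{Q\ge2\}}]\le C\pi_n^2$ and $\pi_n=\tau^{-2}\ep^{2-\al}$, noting that $2-\al>2(1-\al)_+$.

(iv) Let $S=\sum_i\sum_{s\ne t\in I_i}\sqrt n|\De L_s|\,(\sqrt n|\De L_t|\wedge1)$. Then
\[
\E S=n^{-1/2}\int|x|F(dx)\int(\sqrt n|x|\wedge1)F(dx)\le Cn^{(\al-1)/2}.
\]
Let $\bar r_i$ be the sum of the moduli of all jumps of $\sqrt nL$ in $I_i$ except $u_i$. Then $r_i\le C\bar r_i$ and $\sum_i\bar r_i(\bar r_i\wedge1)\le S$. On $\{S<1\}$ this gives $\sum_i\bar r_i^2\le S$.
\end{proof}

\begin{lemma}\label{lemB}
Under the assumptions of Theorem \ref{thm2} or \ref{thm3}, the following hold w.h.p., simultaneously for all $i$ for which they make sense.
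\begin{itemize}
\item[(i)] $|\xi_i|+|\xi_i'|+|w_i|+|w_i'|\le C\sqrt{\log n}$, $Q_i\le C$ and $\rho_i\le n^{1/4-c}$.
\item[(ii)] For $t\in\{t_{i-2},t_{i-1}\}$,
\[
|\bar z_i-\si_t'\xi_i'-\la_tv_i|+|\bar y_i-\si_t\xi_i-\gamma_t\xi_i'-\la_tv_i'|\le Cn^{-\delta}(\log n+|u_i|).
\]
\item[(iii)] $|\hat\si_i/\si_{t_{i-1}}-1|\le Cn^{-\delta/2}$ in Theorem \ref{thm2}, and $|\hat\si'_i/\si'_{t_{i-1}}-1|\le n^{-c}$ in Theorem \ref{thm3}.
\item[(iv)] $\tilde G$ is supported in $[-C,C]$, and $|\int b^k(\tilde G-G)(db)|\le C^kn^{-c}$ for all $k\ge1$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Use a union bound. The first claim follows from Lemma \ref{lemA}(ii) with $t=\pm\sqrt{\log n}$, and the second from $np_n^k\to0$ for large $k$. For the third, the expected number of intervals with two jumps of $\sqrt nL$ above $n^{1/4-c}$ in modulus is at most $Cn^{\al/2-1+2\al c}$, which tends to zero for small $c$.

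(ii) Multiply the differences by $n^\delta$. The Brownian integrals and the compensated integrals over jumps which are not big then have bounded jumps and bounded predictable variation. Their exponential moments of any fixed order are bounded, so they exceed $\log n$ in modulus with probability $O(n^{-2})$. Drifts and compensators contribute $O(1)$, and big jumps at most $CQ_i|u_i|$.

(iii) We treat $\hat\si_i$; the argument for $\hat\si_i'$ is the same. Put $\vartheta_l=(|u_l|+|v_l|+|v_l'|)\wedge1$. The map $x\mapsto x^2\wedge\log^2n$ has Lipschitz constant $2\log n$, so (i) and (ii) give
\[
\big|\bar y_l^2\wedge\log^2n-\si_{t_{l-1}}^2\xi_l^2\big|\le C(n^{-\delta}+\vartheta_l)\log^2n .
\]
Lemma \ref{lemA} gives $\E\vartheta\le C\sqrt{p_n}$. For $\al<1$ even $\E\vartheta\le Cn^{-1}\int(\sqrt n|x|\wedge1)F(dx)\le Cn^{-1/2}$. Since $\E e^\vartheta\le e^{2\E\vartheta}$, w.h.p.\ all window averages of the $\vartheta_l$ are at most $2\E\vartheta+2k_n^{-1}\log n$. By Bernstein's inequality, w.h.p.\ all window averages of $\xi_l^2-1$ are at most $n^{-1/4}\log n$ in modulus. Finally, $\si$ varies by $O(n^{-\delta/2})$ over a window.

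(iv) By (i) and (ii), $(\bar z_i,\bar y_i)=\la_{t_{i-1}}u_i(1,b_i)+O(n^{1/4-c}+n^{-\delta}|u_i|)$. Let $\omega_i^0=\phi(n^{-1/4}\la_{t_{i-1}}|u_i|-1)$. Both $\omega_i$ and $\omega_i^0$ vanish unless $|u_i|\ge cn^{1/4}$, and in that case $|\omega_i-\omega_i^0|+|\bar y_i/\bar z_i-b_i|\le n^{-c}$. Put $\bar n=n^{\al/4}/\log n$. By Lemma \ref{lemA}(i), w.h.p.\ there are at most $C\bar n$ such indices $i\le i_n$, and $\sum_{i\le i_n}\omega_i^0\ge c\bar n$. The martingale $\sum_{i\le i_n}\omega_i^0(b_i^k-\E B^k)$ has variance at most $C^{2k}\bar n$. The probability that it exceeds $(2C)^k\bar n^{3/4}$ in modulus for some $k$ is therefore at most $\bar n^{-1/2}$.
\end{proof}

\begin{lemma}\label{lemC}
Let $\zeta_i=\zeta_i^n\in L^4$ be measurable with respect to $\F_{t_{i-1}}\vee\si(u_i,b_i,\xi_i)$, with $\E_{i-1}\zeta_i=0$ and $\zeta_i=0$ on $\{|u_i|\le\log^{-2}n\}$. Suppose that $\sum_i\E_{i-1}\zeta_i^4\pn0$, and that $\sum_{i\le nt}\E_{i-1}\zeta_i^2\pn\Upsilon_t$ for all $t\le1$, with $\Upsilon$ continuous. Then $\sum_i\zeta_i\tols\sqrt{\Upsilon_1}\,U$.
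\end{lemma}

\begin{proof}
By Theorem IX.7.28 of Jacod and Shiryaev (2003), the conclusion follows from these moment conditions if in addition $\sum_i|\E_{i-1}[\zeta_i\De_i^nM]|\pn0$ for every square integrable martingale $M$. By the Cauchy--Schwarz inequality, the $M$ with this property form a closed subspace. So it suffices to treat three types.

First let $M$ be orthogonal to all integrals against $W$, $W'$ and the compensated $\mu$. By predictable representation (Theorem III.4.34 of that book, started at $t_{i-1}$), $\zeta_i$ is a sum of such integrals over $I_i$. Every term thus vanishes.

Next let $M$ be a Brownian integral with bounded integrand. As $\P(|u|>\log^{-2}n)\to0$, H\"older's inequality bounds the $i$th term by $(\E_{i-1}\zeta_i^2)^{1/2}o(n^{-1/2})$, and the sum is $o_\P(1)$.

Finally let $M$ be a compensated $\mu$-integral whose integrand is bounded and vanishes for $x$ near zero. Then $\E_{i-1}|\De_i^nM|^{4/3}\le C/n$, and the sum is at most $C(\sum_i\E_{i-1}\zeta_i^4)^{1/4}$.
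\end{proof}

\subsection{Proof of Theorem \ref{thm1}}

Let $\bar N=(\la/K_n)^\al=O(N_n)$, $A_i=\{\kappa_n|\bar z_i|>1\}$ and $A_i^0=\{\kappa_n\la|u_i|>1\}$. Here $\bar z_i=\la v_i+a'/\sqrt n$, and $\P(A^0)\sim\bar N/n$ by Lemma \ref{lemA}(i). Put
\[
\Phi=(\one_A-\one_{A^0})^2+\Big(\frac{\one_A}{\bar z}-\frac{\one_{A^0}}{\la u}\Big)^2+\Big(\one_A\frac{\la(v'-\be v)}{\bar z}-\one_{A^0}(b-\be)\Big)^2 .
\]

\textit{Step 1:} We show $\E\Phi=o(\bar N/n)$. Fix a small $\ep>0$ and take $\tau=\ep/(\la\kappa_n)$, so that $\pi_n=\ep^{-\al}\bar N/n$. The variable $T=\kappa_n(|w|+|w'|+n^{-1/2})$ is independent of the big jumps and tends to zero in $L^2$. We have
\[
\la(v'-\be v)=(b-\be)\bar z+O(\rho+T/\kappa_n),
\]
and hence $\Phi\le C(1+T^2+\kappa_n^2\rho^2)$. By Lemma \ref{lemA}(iii), the events $\{Q\ge2\}$ and $\{Q=1,T>\ep\}$ contribute $o(\pi_n)$ to $\E\Phi$.

On $\{Q=0\}$ the event $A^0$ is impossible and $A$ forces $T\ge c$. The contribution is at most $C\,\E T^4\le C(\ep^{4-\al}\bar N/n+n^{-2})$.

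On $\{Q=1,T\le\ep\}$ we have $\kappa_n|\bar z-\la u|\le C\ep$ and $\Phi\le C$. Moreover $\Phi\le C\ep^2\one_{A^0}$ unless $|\kappa_n\la|u|-1|\le C\ep$. The latter event has probability at most $(C\ep+o(1))\bar N/n$. Altogether $\limsup_nn\E\Phi/\bar N\le C\ep$, and $\ep$ is arbitrary.

\textit{Step 2:} Step 1 and Chebyshev's inequality give $P_n/\bar N\pn1$. Next,
\[
P_n(\hat\be_n-\be)=\sum_i\frac{\one_{A_i}}{\bar z_i}\Big(\la(v_i'-\be v_i)+\sqrt n\int_{I_i}\si_s\,dW_s+O(n^{-1/2})\Big).
\]
The last term contributes $O(P_n/\sqrt n)=o_\P(\sqrt{\bar N})$. The process $W$ remains a Brownian motion when the whole path of $L$ is added to $\F_0$. In that filtration, replacing $\si_s$ by $\si_{t_{i-1}}$ changes the sum by a continuous martingale with quadratic variation $o_\P(P_n)$, hence by $o_\P(\sqrt{\bar N})$. The remaining summands are martingale differences by (\ref{cent}). Step 1 therefore yields
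\[
\frac{P_n(\hat\be_n-\be)}{\sqrt{\bar N}}=\sum_i\zeta_i+o_\P(1),\qquad\zeta_i=\frac{\one_{A_i^0}}{\sqrt{\bar N}}\Big(b_i-\be+\frac{\si_{t_{i-1}}\xi_i}{\la u_i}\Big).
\]
Given $A^0$, the variable $\kappa_n\la|u|$ converges in law to a Pareto variable of index $\al$, whose inverse square has mean $\al/(\al+2)$. Also $\sum_i\E_{i-1}\zeta_i^4\le C/\bar N$. Lemma \ref{lemC} applies with $\Upsilon_t=t\si_\eta^2+\frac{\al\kappa^2}{\al+2}\int_0^t\si_s^2ds$. \qed

\subsection{Proof of Lemma \ref{lemV}}

Let $\|\cdot\|$ be the $L^2$ norm and $f_z$ the density of $X_z$. For centred $h\in L^2(G)$,
\[
\E[h(B)\mid X_z=x]=\frac1{f_z(x)}\int h(b)\big(\varphi(x-zb)-\varphi(x)\big)G(db).
\]
For $z\le1$ this is at most $Cz\|h\|e^{C|x|}$ in modulus. Hence
\begin{equation}\label{iota}
\iota_h(z):=\|\E[h(B)\mid X_z]\|^2\le C(z^2\wedge1)\|h\|^2,
\end{equation}
and $\I$ is a finite, continuous quadratic form on the centred elements of $L^2(G)$.

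For a sequence $d$ write $d_{[q]}=(d_1,\dots,d_q)^\top$ and
\[
S_{q,z}=d_{[q]}^\top D(z)\Sigma_G(z)^{-1}\big(H(X_z)-D(z)m\big).
\]
This is the unique centred polynomial in $X_z$ of degree at most $q$ with
\begin{equation}\label{mom}
\E[S_{q,z}H_k(X_z)]=z^kd_k,\qquad1\le k\le q.
\end{equation}
It is thus an orthogonal projection of $S_{q+1,z}$, and $\|S_{q,z}\|^2=d_{[q]}^\top M_q(z)d_{[q]}$. Monotonicity now follows from
\begin{equation}\label{dual}
\frac1{V_{q,R}}=\min_{d:\,d_1=1}\int_{1/R}^R\|S_{q,z}\|^2\,\nu(dz).
\end{equation}
Integrating $M_1(z)=z^2/(1+\si_\eta^2z^2)$ gives the formula for $V_1$.

\textit{Step 1:} Let $h\in\mathcal H$ and $d_k=\E[B^kh(B)]$. Then $\E[h(B)\mid X_z]$ satisfies the equations (\ref{mom}), so $S_{q,z}$ is its projection. By (\ref{dual}), $1/V_\infty\le\I(h)<\infty$.

\textit{Step 2:} We construct a limit of the minimisers in (\ref{dual}) for $R=q\to\infty$. For fixed $k$ their first $k$ coordinates are bounded, because $\int_1^2M_k\,d\nu$ is positive definite. Let $d$ be a coordinatewise limit along a subsequence. Then $d_1=1$, and for this $d$ the integral in (\ref{dual}) is at most $1/V_\infty$ for all $q$ and $R$. By monotone convergence, $s(z)=\sup_q\|S_{q,z}\|^2$ satisfies
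\[
\int s\,d\nu\le1/V_\infty .
\]
From now on we only use points where $s$ is finite. There $S_{q,z}$ converges in $L^2$ to a centred function $S_z$ of $X_z$, with $\|S_z\|^2=s(z)$, which satisfies (\ref{mom}) for all $k$. These equations determine $S_z$, since $X_z$ has exponential moments and so polynomials are dense.

For $z<r$ put $\varrho=z/r$ and realise $X_z$ as $\varrho X_r+\sqrt{1-\varrho^2}\,\xi'$, with an independent standard normal $\xi'$. Mehler's formula states that $\E[H_k(X_z)\mid X_r]=\varrho^kH_k(X_r)$. Thus $\E[S_rH_k(X_z)]=z^kd_k$, and
\begin{equation}\label{rev}
S_z=\E[S_r\mid X_z].
\end{equation}
In particular $s$ is non-decreasing, and $r^{-\al}s(r)\le\int_r^\infty s\,d\nu\to0$ as $r\to\infty$.

\textit{Step 3:} Put $h_r(B)=\E[S_r\mid B]$. Given $B$, the variables $X_r$ and $X_z$ are jointly normal with correlation $\varrho$, and $S_r-h_r(B)$ is a centred function of $X_r$. Conditioning on $(B,X_z)$ multiplies its $k$th Hermite coefficient by $\varrho^k$, and so reduces its norm by a factor of at least $1/\varrho$ (Gebelein's inequality). With (\ref{rev}) we get
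\begin{equation}\label{geb}
\|S_z-\E[h_r(B)\mid X_z]\|^2\le(z/r)^2s(r),\qquad z<r .
\end{equation}
For $z\ge r$ we have $\iota_{h_r}(z)\le s(r)\le s(z)$. Consequently
\[
\int\big(\sqrt{\iota_{h_r}}-\sqrt s\big)^2d\nu\le\frac\al{2-\al}r^{-\al}s(r)+\int_r^\infty s\,d\nu\longrightarrow0,
\]
and $\I(h_r)\to\int s\,d\nu\le1/V_\infty$. For fixed $z$, (\ref{geb}) also gives $z\E[Bh_r(B)]=\E[X_zh_r(B)]\to\E[X_zS_z]=z$. Approximating $h_r$ by bounded centred functions and normalising, we obtain $\inf_{\mathcal H}\I\le1/V_\infty$. Together with Step 1 this is the claimed identity.

\textit{Step 4:} Suppose $V_\infty=V_1$. Then $\int s\,d\nu\le\int M_1\,d\nu$, while $s\ge M_1$. So $S_z=S_{1,z}$ is a non-constant affine function of $X_z$ for almost every $z$. For two such points $z<r$, (\ref{rev}) shows that $\E[X_r\mid X_z=x]$ is affine in $x$. Gaussian integration by parts gives
\[
\E[\varrho X_r\mid X_z=x]=x+(1-\varrho^2)f_z'(x)/f_z(x).
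\]
Hence $X_z$ is normal. Dividing characteristic functions shows that $B$ is normal, which contradicts Condition \ref{cond}(ii). \qed

\subsection{Proof of Theorem \ref{thm2}}

All vectors and matrices have dimension $q_n$, and $M=M_{q_n}$. Note that $(\log n)^{Cq_n}=n^{o(1)}$.

\textit{Step 1:} We bound the weights. Let $\Gamma$ be supported in $[-C,C]$ and $|z|\le3R_n$. The entries of $\Sigma_\Gamma(z)$ are
\[
\sum_{j=0}^{k\wedge l}j!\binom kj\binom lj\int(zb)^{k+l-2j}\,\Gamma(db)-\int(zb)^k\,\Gamma(db)\int(zb)^l\,\Gamma(db).
\]
They and their derivatives in $z$ are bounded by $n^{o(1)}$. Next, $H(x+\xi)-\E H(x+\xi)=\Pi(x)H(\xi)$, where $\Pi(x)$ is lower triangular with entries $\binom klx^{k-l}$ and has inverse $\Pi(-x)$. The covariance matrix of $H(\xi)$ is $\operatorname{diag}(k!)$. Hence $\Sigma_\Gamma(z)\succeq\int\Pi(zb)\Pi(zb)^\top\Gamma(db)$ and $\|\Sigma_\Gamma(z)^{-1}\|\le n^{o(1)}$.

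So $A_\Gamma$ is bounded and Lipschitz with constants $n^{o(1)}$. On the event $\Omega_n\in\F_{t_{i_n}}$ of Lemma \ref{lemB}(iv) we get $\sup_z\|A_{\tilde G}(z)-A_G(z)\|\le n^{-c}$. The matrix $J_n=\int\chi_nM\,d\nu$ dominates $\int_1^2M\,d\nu$, so $\|J_n^{-1}\|\le n^{o(1)}$.

\textit{Step 2:} Put $\Psi_\Gamma(z,y)=A_\Gamma(z)(H(y)-D(z)m)$, so that
\[
\be_n^*-\be=\Big[\hat J_n^{-1}\sum_{i>i_n}\Psi_{\tilde G}(\hat z_i,\hat y_i)\Big]_1 .
\]
Let $z_i=\la_{t_{i-1}}u_i/\si_{t_{i-1}}$ and $y_i=b_iz_i+\xi_i$. By Lemmas \ref{lemA}(iv) and \ref{lemB}, w.h.p.\ $\sum_ir_i^2\le n^{-c}$ and
\[
|\hat z_i-z_i|+|\hat y_i-y_i|\le Cn^{-\delta/2}(\log n+|z_i|)+Cr_i .
\]
Then $\chi_n(\hat z_i)=\chi_n(z_i)=0$ outside $\mathcal A=\{i:(3R_n)^{-1}\le|z_i|\le3R_n\}$, and $|y_i|+|\hat y_i|\le C\log n$ on $\mathcal A$. Also $|\mathcal A|=O_\P(N_nR_n^\al)$. Replacing $(\hat z_i,\hat y_i)$ by $(z_i,y_i)$ thus changes $\hat J_n$ and $\sum\Psi_{\tilde G}$ by at most
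\[
n^{o(1)}\Big(n^{-\delta/2}|\mathcal A|+|\mathcal A|^{1/2}\big(\textstyle\sum_ir_i^2\big)^{1/2}\Big)=O_\P(n^{-c}\sqrt{N_n}),
\]
because $\delta>\al/2$. Now replace $\tilde G$ by $G$. This changes $\hat J_n$ by $O_\P(n^{-c}N_n)$. By (\ref{lin}), the terms $\one_{\Omega_n}(\Psi_{\tilde G}-\Psi_G)(z_i,y_i)$, $i>i_n$, are martingale differences. Their total variance is at most $n^{-c}N_n$.

\textit{Step 3:} Let $f$ be a deterministic even function which vanishes where $\chi_n$ does and has Lipschitz constant $n^{o(1)}$. By Lemma \ref{lemA}(i),
\begin{equation}\label{count}
\E_{i-1}f(z_i)=\int_0^\infty f'(x)\,\P(|z_i|>x\mid\F_{t_{i-1}})\,dx=p_n\Big((\la/\si)_{t_{i-1}}^\al\int f\,d\nu+O(n^{-c})\Big).
\end{equation}
The sum of the $f(z_i)-\E_{i-1}f(z_i)$ is $O_\P(n^{o(1)}\sqrt{N_n})$. Since $H_k(-y)=(-1)^kH_k(y)$, the matrix $M$ is even in $z$, so this applies to the entries of $\chi_nM$ and $\chi_n^2M$. The latter is the covariance matrix of $\Psi_G(z_i,y_i)$ given $z_i$. With $\Lambda_n=n^{-1}\sum_{i>i_n}(\la/\si)^\al_{t_{i-1}}\to\Lambda$ we obtain
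\[
N_n\hat J_n^{-1}=\Lambda_n^{-1}J_n^{-1}+O_\P(n^{-c}),\qquad\sum_{i>i_n}\Psi_G(z_i,y_i)=O_\P(n^{o(1)}\sqrt{N_n}).
\]
Therefore
\[
\sqrt{N_n}(\be_n^*-\be)=\Lambda_n^{-1}\sum_{i>i_n}\zeta_i+o_\P(1),\qquad\zeta_i=N_n^{-1/2}\big[J_n^{-1}\Psi_G(z_i,y_i)\big]_1 .
\]

\textit{Step 4:} We have $\sum_i\E_{i-1}\zeta_i^4\le n^{o(1)}/N_n$. Let $j$ be the first column of $J_n^{-1}$ and $\bar V_n=\int\chi_n^2\,j^\top Mj\,d\nu$. For any vector $d$ we have $d_1=\int\chi_n\,d^\top Mj\,d\nu$. The Cauchy--Schwarz inequality and (\ref{dual}) give the first inequality in
\[
V_{q_n,2R_n}\le\bar V_n\le[J_n^{-1}]_{11}\le V_{q_n,R_n}.
\]
The other two follow from $\chi_n^2\le\chi_n$ and from $\chi_n=1$ on $[1/R_n,R_n]$. By monotonicity all four terms tend to $V_q$. So (\ref{count}) shows that Lemma \ref{lemC} applies with $\Upsilon_t=V_q\int_0^t(\la_s/\si_s)^\al ds$. As $N_n[\hat J_n^{-1}]_{11}\pn V_q/\Lambda$, both claims follow. \qed

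\subsection{Proof of Theorem \ref{thm3}}

\textit{Step 1:} We locate the threshold. By Lemma \ref{lemB}, w.h.p.
\[
\#\{i\le i_n:Q_i=1,\ |u_i|>\log^2n\}\le\tilde P_n-1\le\#\{i:Q_i\ge1\}.
\]
Both bounds are binomial with mean $N_n(\log n)^{O(1)}$. Hence $\log\tilde P_n=\frac\al2\log n+O_\P(\log\log n)$ and $\hat\ell_n=\ell_n+1+o_\P(1)$. By Lemma \ref{lemB}(iii), w.h.p.
\[
\ell_n+\tfrac34\le\hat\si'_{i-1}\hat\ell_n/\si'_{t_{i-2}}\le\ell_n+2\qquad\text{for all }i\ge i_n+2 .
\]
Projecting the thresholds onto this range, we may assume that this always holds. The function $g_i$ remains $\F_{t_{i-2}}$-measurable.

\textit{Step 2:} We centre the summands. Fix $i$ and evaluate all coefficients at $t_{i-2}$. For $j\in\{i-1,i\}$ put
\[
z_j=\si'\xi_j'+\la v_j,\qquad e_j=\si\xi_j+(\gamma-\be\si')\xi_j'+\la(v_j'-\be v_j).
\]
These approximate $\bar z_j$ and $\bar e_j=\bar y_j-\be\bar z_j$. Given $\F_{t_{i-2}}$, the two pairs $(z_j,e_j)$ are independent. For $f\in\{g_0,g_i\}$, (\ref{cent}) and Gaussian integration by parts (Stein's identity) give
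\[
\E_{i-2}[f(z_j)e_j]=\si'(\gamma-\be\si')\,\E_{i-2}f'(z_j).
\]
It follows that
\[
\psi_i=g_0'(z_{i-1})g_i(z_i)e_i-g_i'(z_i)g_0(z_{i-1})e_{i-1}
\]
satisfies $\E_{i-2}\psi_i=0$ exactly. Define $\psi_i^Z$ in the same way, with $z_j$ in place of $e_j$.

\textit{Step 3:} Let $p_n'=N_n'/n$, $A_i=\{|z_i|>\si'(\ell_n+\frac12)\}$ and $A_i^0=\{\la|u_i|>\si'\ell_n\}$. In this step all expectations are conditional on $\F_{t_{i-2}}$, and all bounds are uniform. Lemma \ref{lemA}(i) gives $\P(A^0)=p_n'((\la/\si')^\al+o(1))$. We claim that $\E\Phi=o(p_n')$ for
\[
\Phi=(\one_A-\one_{A^0})^2+\big(g_i(z)e-(b-\be)\one_{A^0}\big)^2+\big(zg_i(z)-\one_{A^0}\big)^2+g_i'(z)^2 .
\]
The variable $T=|\xi|+|\xi'|+|w|+|w'|$ is independent of the big jumps, and $\E[(1+T^2)\one_{\{T>x\}}]\le Ce^{-x}$ by Lemma \ref{lemA}(ii). We have
\begin{equation}\label{eb}
e=(b-\be)z+O(T+\rho),\qquad|g_i(z)|+|g_i'(z)|\le C\one_A/\ell_n .
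\end{equation}
Hence $\Phi\le C(1+(T+\rho)^2/\ell_n^2)\one_{A\cup A^0}$. There are four cases.
\begin{itemize}
\item The event $\{Q\ge2\}$ contributes at most $p_nn^{-c}$, by Lemma \ref{lemA}(iii).
\item On $\{Q=0\}$ the event $A^0$ is impossible, and $A$ means $|\xi'+\la w/\si'|>\ell_n+\frac12$. By Chernoff's bound and Lemma \ref{lemA}(ii), this has probability at most $4e^{-(\ell_n+1/2)^2/2}\le4p_ne^{-\ell_n/2}$. Splitting at $T=2\log n$ bounds the contribution by $C(p_ne^{-\ell_n/2}\log n+n^{-2})$.
\item The event $\{Q=1,T>\sqrt{\ell_n}\}$ contributes at most $Cp_ne^{-\sqrt{\ell_n}}$.
\item On $\{Q=1,T\le\sqrt{\ell_n}\}$ we have $\Phi\le C$ and $z=\la u+O(\sqrt{\ell_n})$. The event $|\la|u|-\si'\ell_n|\le C\sqrt{\ell_n}$ has probability $o(p_n')$ by Lemma \ref{lemA}(i). Outside it $zg_i(z)=\one_A=\one_{A^0}$, so $\Phi\le C\one_{A^0}/\ell_n$ by (\ref{eb}).
\end{itemize}
Each contribution is $o(p_n\ell_n^{-\al})$, which proves the claim.

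Next, $g_0'$ is bounded and equals one on $[-\log n,\log n]$, so $\E(g_0'(z)-1)^2\to0$. The variable $|g_0(z)|(|e|+|z|)$ is at most $CT^2$ on $\{Q=0\}$, and at most $C(\log n+T+\rho)\log n$ on $\{Q\ge1\}$. By Lemma \ref{lemA}(iii) its second moment is bounded. Conditional independence of the two increments now gives
\begin{equation}\label{l2}
\E_{i-2}\big(\psi_i-(b_i-\be)\one_{A_i^0}\big)^2=o(p_n'),\qquad\E_{i-2}\big|\psi_i^Z-\one_{A_i^0}\big|=o(p_n').
\end{equation}
For the second bound we used the Cauchy--Schwarz inequality and $\P(A\cup A^0)\le Cp_n'$.

\textit{Step 4:} We return to the observed increments. Put $\varrho_j=\log n+\rho_j$. On the event of Lemma \ref{lemB} we have $|u_j|+|e_j|\le C(|z_j|+\varrho_j)$ and
\[
|\bar z_j-z_j|+|\bar e_j-e_j|\le Cn^{-\delta}(|z_j|+\varrho_j).
\]
On the segment from $z_j$ to $\bar z_j$, the quantity $|z|+\varrho_j$ therefore varies by a bounded factor. For $f\in\{g_0,g_i\}$,
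\[
(1+|z|)|f(z)|+(1+|z|)^2\big(|f'(z)|+|f''(z)|\big)\le n^{o(1)}.
\]
So each of $f(z)e$, $f(z)z$ and $f'(z)$ is at most $n^{o(1)}\varrho_j$ in modulus, and changes by at most $n^{-\delta+o(1)}\varrho_j^2$, as $(z,e)$ moves from $(z_j,e_j)$ to $(\bar z_j,\bar e_j)$. By Step 1, the factors containing $g_i$ vanish at both points unless $A_i$ occurs or $Q_i\ge2$. Thus $\check P_n(\check\be_n-\be)-\sum\psi_i$ and $\check P_n-\sum\psi_i^Z$ are bounded in modulus by
\[
n^{-\delta+o(1)}\sum_i\varrho_{i-1}^2\varrho_i^2\one_{A_i\cup\{Q_i\ge2\}},
\]
the former provided that $\check P_n\ne0$. By Step 3 and Lemma \ref{lemA}(iii), the expectation of this bound is at most $n^{-\delta+o(1)}N_n$. This is $o(\sqrt{N_n'})$, because $\delta>\al/4$.

\textit{Step 5:} The sum $\sum_i(\one_{A_i^0}-\E_{i-1}\one_{A_i^0})$ has variance $O(N_n')$. Hence (\ref{l2}) and Step 4 give $\check P_n/N_n'\pn\Lambda'$. The variables $\psi_i-(b_i-\be)\one_{A_i^0}$ are martingale differences along even $i$ and along odd $i$. So
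\[
\frac{\check P_n(\check\be_n-\be)}{\sqrt{N_n'}}=\frac1{\sqrt{N_n'}}\sum_i(b_i-\be)\one_{A_i^0}+o_\P(1).
\]
Lemma \ref{lemC} applies with $\Upsilon_t=\si_\eta^2\int_0^t(\la_s/\si_s')^\al ds$. Finally $\tilde\si_\eta\pn\si_\eta$ by Lemma \ref{lemB}(iv). \qed

\subsection{Proof of Theorem \ref{thm4}}

The support of $F$ may now be unbounded. Lemma \ref{lemA}(ii) and (iv) remain true, and so does (i) for $x\le\sqrt n$.

\textit{Proof of (i).} Let the statistician also observe $L$, whose law does not depend on $\theta$. Put $\bar\si_i^2=n\int_{I_i}\si_s^2ds$ and $z_i=\la u_i/\bar\si_i$, with $\la$ evaluated at the time of the jump $u_i$. After removing the known drift, $\bar y_i/\bar\si_i$ equals $b_iz_i+\tilde\xi_i+O(\bar r_i)$. Here the $\tilde\xi_i$ are i.i.d.\ standard normal and independent of $\mu$, and $\bar r_i$ is as in the proof of Lemma \ref{lemA}(iv).

Given $\mu$, the remainders only shift a Gaussian vector. Dropping them changes the law by at most $C\,\E[(\sum_i\bar r_i^2)^{1/2}\wedge1]\to0$ in total variation, uniformly in $\theta$. Since $\mathcal L$ is bounded, we may assume that $L$ and $y_i=b_iz_i+\tilde\xi_i$ are observed.

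The likelihood ratio of $\theta$ against $0$ is then $\prod_i(1+\theta S_i)$, with $S_i=\E[h(b_i)\mid z_i,y_i]$. Under $\theta=0$ the $S_i$ are independent, centred and uniformly bounded, and $\E S_i^2=\E\iota_h(|z_i|)$. By Lemma \ref{lemA}(i), $N_n^{-1}\sum_i\P(|z_i|>x)$ tends to $\Lambda x^{-\al}$ for each $x>0$, and is at most $Cx^{-\al}$ for $x\le1$. The function $\iota_h$ is continuous and satisfies (\ref{iota}). Hence $N_n^{-1}\sum_i\E S_i^2\to\Lambda\I(h)\in(0,\infty)$. A Taylor expansion gives
\[
\log\prod_i\Big(1+\frac{tS_i}{\sqrt{N_n}}\Big)=\frac t{\sqrt{N_n}}\sum_iS_i-\frac{t^2}2\Lambda\I(h)+o_\P(1),
\]
and $N_n^{-1/2}\sum_iS_i$ converges in law to $\mathcal N(0,\Lambda\I(h))$ by Lindeberg's theorem. This is local asymptotic normality. The H\'ajek--Le Cam minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) then bounds the local risk for fixed $h$ from below by $\E\mathcal L(U/\sqrt{\Lambda\I(h)})$. Take the supremum over $h$ and use Lemma \ref{lemV}.

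For equality, let $\theta_n\to0$ and apply the proof of Theorem \ref{thm2} with $G_{\theta_n}$ in place of $G$. Its error bounds depend on this law only through a bound on its support. With $\ep_n=|\theta_n|\sup|h|$ we have $(1-\ep_n)\Sigma_G\preceq\Sigma_{G_{\theta_n}}\preceq(1+\ep_n)\Sigma_G$. So each $V_{q,R}$ changes by a factor in $[1-\ep_n,1+\ep_n]$, and still $\bar V_n\to V_\infty$. The $\zeta_i$ are now independent, and Lyapunov's theorem replaces Lemma \ref{lemC}. Thus $n^{\al/4}(\be_n^*-\be-\theta_n)$ converges in law to $\mathcal N(0,V_\infty/\Lambda)$ under $\P_{\theta_n,h}$. As $\theta_n$ was arbitrary, equality follows.

\textit{Proof of (ii).} The increments are i.i.d. Let $\theta=2A/\sqrt N$. It suffices to show that the squared Hellinger distance between the laws of one increment under $0$ and $\theta$ is at most $C\theta^2N/n$. The affinity of the product laws is then bounded away from zero, and the error probabilities of any test sum to at least half its square.

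Take $\tau=1$ in case (P), and $\tau=\ep\sqrt{\log n}$ with a small $\ep$ in case (D). The increment is a function of two independent parts, namely the big jumps with their marks and the rest $X$. Squared Hellinger distances are subadditive over independent parts. The first part is a Poisson process and contributes at most $C\theta^2\pi_n\le C_\ep\theta^2N/n$.

In case (P), couple the marks under $0$ and $\theta$ through their quantiles. As $G$ is uniform, they differ by at most $C\theta$. Then $w$ is unchanged. As in Lemma \ref{lemA}(ii), the two versions of $w'$ have mean square distance at most $C\theta^2p_n$. Given all jumps and marks, the two laws of $X$ differ only by a shift of their Gaussian coordinate. By convexity, $X$ contributes at most $C\theta^2p_n$.

In case (D), a fixed affine map turns $X$ into $\Xi+S$. Here $\Xi$ is standard normal in $\R^2$, and $S$ is independent of $\Xi$ and infinitely divisible, with jumps bounded by $C\tau$. The mean and the L\'evy measure of $S$ are affine in the parameter. Their slopes $m_1$ and $\nu_1$ satisfy $|m_1|\le C\tau\pi_n\log n$ and $\int|y|^2|\nu_1|(dy)\le C\tau^2\pi_n$. Let $f_\theta(x)=\E_\theta\varphi(x-S)$ be the density of $\Xi+S$. Differentiating its Fourier transform gives $\partial_\theta f_\theta(x)=\E_\theta\Theta(x-S)$, where
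\[
\Theta=-m_1\cdot\nabla\varphi+\int\big(\varphi(\cdot-y)-\varphi+y\cdot\nabla\varphi\big)\,\nu_1(dy).
\]
By the Cauchy--Schwarz inequality, $\int(\partial_\theta f_\theta)^2/f_\theta\le\int\Theta^2/\varphi$ for every parameter value. The integrand in $\Theta$ has squared norm $e^{|y|^2}-1-|y|^2\le|y|^4e^{|y|^2}$ in $L^2(dx/\varphi)$. Minkowski's inequality yields
\[
\int\Theta^2/\varphi\le Cp_n^2e^{C\tau^2}\log^2n=Cp_n^2\,n^{C\ep^2}\log^2n .
\]
For small $\ep$ this is $o(N_n'/n)$. The contribution of $X$ is at most $\frac14\theta^2\int\Theta^2/\varphi$, which completes the proof. \qed

\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item A\"it-Sahalia, Y. and J. Jacod (2012). Identifying the successive Blumenthal--Getoor indices of a discretely observed process. \emph{Ann. Statist.} 40(3), 1430--1464.
\item Barndorff-Nielsen, O. E. and N. Shephard (2004). Econometric analysis of realized covariation: high frequency based covariance, regression, and correlation in financial economics. \emph{Econometrica} 72(3), 885--925.
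\item Bayraktar, E. and E. Cl\'ement (2025). Efficient estimation of jump parameters for stochastic differential equations driven by L\'evy processes. arXiv:2509.04920.
\item Beran, R. and P. Hall (1992). Estimating coefficient distributions in random coefficient regressions. \emph{Ann. Statist.} 20(4), 1970--1984.
\item Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. \emph{J. Econometrics} 34(3), 305--334.
\item Hildreth, C. and J. P. Houck (1968). Some estimators for a linear model with random coefficients. \emph{J. Amer. Statist. Assoc.} 63(322), 584--595.
\item Jacod, J. and A. N. Shiryaev (2003). \emph{Limit Theorems for Stochastic Processes} (2nd ed.). Springer, Berlin.
\item Li, J., V. Todorov, and G. Tauchen (2017). Jump regressions. \emph{Econometrica} 85(1), 173--195.
\item Mancini, C. (2009). Non-parametric threshold estimation for models with stochastic diffusion coefficient and jumps. \emph{Scand. J. Stat.} 36(2), 270--296.
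\item Mies, F. (2020). Rate-optimal estimation of the Blumenthal--Getoor index of a L\'evy process. \emph{Electron. J. Stat.} 14(2), 4165--4206.
\item Nakamura, T. (1990). Corrected score function for errors-in-variables models: methodology and application to generalized linear models. \emph{Biometrika} 77(1), 127--137.
\item Todorov, V. and T. Bollerslev (2010). Jumps and betas: a new framework for disentangling and estimating systematic risks. \emph{J. Econometrics} 157(2), 220--235.
\item van der Vaart, A. W. and J. A. Wellner (1996). \emph{Weak Convergence and Empirical Processes}. Springer, New York.
\item Vetter, M. and F. Yu (2026). Jump regression revisited. arXiv:2609.39061.
\item Wu, Y. and P. Yang (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.} 48(4), 1981--2007.
\end{list}
\end{document}
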